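\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof that the replica and message-passing stability thresholds of the lattice-gas Restricted Boltzmann Machine coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider Restricted Boltzmann Machines (RBMs) with $\{0,1\}$ units and independent Gaussian couplings and fields. Hoyle found the replica-symmetric solution of this model and argued that it loses stability at the same point as the message-passing algorithm of Huang and Toyoizumi. We give a short proof of this result for all values of the parameters. The saddle-point equations, the replica-symmetric mean and variance of the log partition function, and the stability criterion all follow from writing the replicated units as a mixture of independent Bernoulli variables. To analyse the algorithm we average each message over the couplings of the node that receives it. The resulting fields are exactly conditionally Gaussian, and one second-moment identity shows that the averaging is harmless in the thermodynamic limit. This gives the growth rate of the algorithm's stability measure at every iteration, without any assumption of decorrelation and without appeal to a state-evolution theorem.
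\end{abstract}

\maketitle

\section{Introduction}

A Restricted Boltzmann Machine (RBM) describes data by coupling a layer of visible units to a layer of hidden units \cite{Hinton2002}. Its likelihood involves a partition function $Z$ that is too costly to sum exactly, and spin-glass theory offers two ways of approximating $\log Z$. The replica method treats an ensemble of machines with random parameters, which is a bipartite spin glass \cite{Barra2011}. Message passing, such as the algorithm of Huang and Toyoizumi \cite{HT2015}, treats one machine at a time. Each method carries its own test of stability.

Kabashima observed for the Sherrington-Kirkpatrick model that belief propagation becomes unstable on the de Almeida-Thouless line \cite{AT1978,Kabashima2003}, and \c{C}akmak and Opper have studied the stability of the mean-field equations of RBMs \cite{CakmakOpper2020}. Hoyle \cite{Hoyle2022} obtained the replica-symmetric solution of the lattice-gas RBM and the equivalence of the two tests for that model. His derivation diagonalizes the whole Hessian of the replica action. It then analyses the algorithm by assuming that averages of dependent messages factorize and that their sums obey a central limit theorem.

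Rigorous tools for such dependent sums are known under the name of state evolution. They include Gaussian conditioning \cite{Bolthausen2014,BM2011}, expansions over trees or diagrams \cite{BLM2015,JonesPesenti2024}, and the leave-one-out method of Bao et al.\ \cite{BHX2023}, which rests on a recursive estimate of traces. These works concern iterations on nodes with an Onsager correction, or edge messages with polynomial updates, so a further argument would be needed to reach the algorithm of \cite{HT2015}. The work closest to ours is that of Chen and Tang \cite{ChenTang2021}, from whom we take the idea of comparing with an iteration that is conditionally Gaussian by construction. They build it from self-avoiding paths, keeping track of sets of deleted nodes, and their comparison needs a combinatorial analysis of those paths. We use a conditional expectation in place of deletion. There are then no sets or paths to follow, and the main estimate is two integrations by parts. We know of no earlier rigorous proof of Hoyle's equivalence.

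\section{Lattice-gas RBMs}

There are $N$ visible units $n_i\in\{0,1\}$ and $M=\alpha N$ hidden units $m_a\in\{0,1\}$, and
\begin{equation}
Z=\sum_{\bm n,\bm m}\exp\Big(\sum_{i,a}J_{ai}n_im_a+\sum_i v_in_i+\sum_a h_am_a\Big).
\end{equation}
The parameters are independent, with $J_{ai}\sim\mathcal N(0,g/N)$, $v_i\sim\mathcal N(\mu_v,\sigma_v^2)$ and $h_a\sim\mathcal N(\mu_h,\sigma_h^2)$. Our $g$ is the $\tilde\sigma_J^2$ of \cite{Hoyle2022}. The constants $\alpha,g>0$, $\mu_v,\mu_h\in\mathbb R$ and $\sigma_v,\sigma_h\ge0$ are arbitrary.

Put $F(x)=\log(1+e^x)$ and $f=F'$, so that $f'=f-f^2=\frac14\sech^2(x/2)$. For $0\le r\le p\le1$ and $0\le q\le l\le 1$ we define Gaussian variables $X=X(p,r)$ and $Y=Y(l,q)$ by
\begin{equation}
X\sim\mathcal N\Big(\mu_v+\frac{\alpha g}{2}(p-r),\;\sigma_v^2+\alpha g r\Big),\qquad
Y\sim\mathcal N\Big(\mu_h+\frac{g}{2}(l-q),\;\sigma_h^2+gq\Big).
\label{eq:XY}
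\end{equation}
Both methods will lead to the equations
\begin{equation}
l=\E f(X),\qquad q=\E f(X)^2,\qquad p=\E f(Y),\qquad r=\E f(Y)^2,
\label{eq:RS}
\end{equation}
where powers are taken inside the expectation, and to the number
\begin{equation}
\rho=\alpha g^2\,\E f'(X)^2\;\E f'(Y)^2=\frac{\alpha g^2}{256}\,\E\sech^4(X/2)\;\E\sech^4(Y/2).
\label{eq:rho}
\end{equation}
Iterating Eq.(\ref{eq:RS}) from a starting point $(l_0,q_0)$ gives the recursion
\begin{equation}
\begin{aligned}
Y_t&=Y(l_{t-1},q_{t-1}), &\qquad (p_t,r_t)&=\big(\E f(Y_t),\,\E f(Y_t)^2\big),\\
X_t&=X(p_t,r_t), & (l_t,q_t)&=\big(\E f(X_t),\,\E f(X_t)^2\big).
\end{aligned}
\label{eq:rec}
\end{equation}
The result to be proved has three parts, which we take in turn in the next three sections.

\medskip
\noindent\textbf{Theorem.}
\begin{itemize}
\item[(i)] \emph{Within the replica-symmetric ansatz, the saddle-points in the replica limit are the solutions of Eq.(\ref{eq:RS}). The values that the ansatz gives to $\lim N^{-1}\E\log Z$ and $\lim N^{-1}\Var(\log Z)$ are, respectively,}
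\begin{equation}
\Phi=\E F(X)+\alpha\E F(Y)+\frac{\alpha g}{2}(qr-lp),\qquad
\Psi=\Var F(X)+\alpha\Var F(Y)-\alpha g\,qr.
\label{eq:PhiPsi}
\end{equation}
\item[(ii)] \emph{At such a saddle-point the Hessian of the action has replicon eigenvalues $-\frac4g(1\pm\sqrt\rho)$. The saddle-point is therefore stable to replica symmetry breaking precisely when $\rho<1$.}
\item[(iii)] \emph{Let $S(t)$ be the stability measure of the Huang-Toyoizumi algorithm, Eq.(\ref{eq:HT1})-Eq.(\ref{eq:HT2}), started as in Eq.(\ref{eq:init}). For every $t\ge1$, in probability as $N\to\infty$,}
\begin{equation}
\frac{S(t)}{S(t-1)}\;\longrightarrow\;\rho_t=\alpha g^2\,\E f'(X_t)^2\;\E f'(Y_t)^2 .
\label{eq:main}
\end{equation}
\emph{For each saddle-point there is a start with $\rho_t=\rho$ for all $t$. For any start from which Eq.(\ref{eq:rec}) converges, the limit is a saddle-point and $\rho_t\to\rho$. Both stability thresholds are thus $\rho=1$.}
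\end{itemize}

\noindent As in \cite{Hoyle2022}, parts (i) and (ii) are statements about the replica action, and in part (iii) the thermodynamic limit is taken first. The calculation in \cite{Hoyle2022} takes the distribution of the messages to be independent of $t$, which is the case $\rho_t=\rho$ of part (iii).

\section{The replica action and its saddle-points}

Averaging $Z^n$ over the couplings produces a factor $\exp(gAB/2N)$ for each ordered pair of replicas $\nu,\nu'$, where $A=\sum_in_i^{\nu}n_i^{\nu'}$ and $B=\sum_am_a^{\nu}m_a^{\nu'}$. This factor is the mean of $\exp[(z+\mathrm i\tilde z)A+(z-\mathrm i\tilde z)B]$ over independent $z,\tilde z\sim\mathcal N(0,g/4N)$. The sums over units then factorize, and $\E Z^n\propto\int e^{N\mathcal A}\,dz\,d\tilde z$, where $z,\tilde z$ are now $n\times n$ matrices and
\begin{equation}
\mathcal A=\Lambda_v(P)+\alpha\Lambda_h(Q)-\frac2g\sum_{\nu,\nu'}P_{\nu\nu'}Q_{\nu\nu'},\qquad
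\Lambda_v(P)=\log\sum_{\omega\in\{0,1\}^n}\E\, e^{v\sum_\nu\omega_\nu+\omega^\top P\omega}.
\label{eq:action}
\end{equation}
Here $P=z+\mathrm i\tilde z$, $Q=z-\mathrm i\tilde z$, and $\Lambda_h$ is defined with $h$ in place of $v$. This is the action of \cite{Hoyle2022}. The replica-symmetric ansatz replaces $N^{-1}\log\E Z^n$ by the value of $\mathcal A$ at a saddle-point of the form
\begin{equation}
P=\frac{\alpha g}{2}\big[(p-r)I+r\bm1\bm1^\top\big],\qquad Q=\frac g2\big[(l-q)I+q\bm1\bm1^\top\big],
\end{equation}
continued smoothly to $n=0$.

Since $\omega_\nu^2=\omega_\nu$, the weight of $\omega$ in $\Lambda_v(P)$ is then $\E\exp(X\sum_\nu\omega_\nu)$. The normalized weights can therefore be sampled in two stages. First draw $X$ from its law tilted by $e^{nF(X)}$; we denote the tilted expectation by $\E^{(n)}$. Then draw the $\omega_\nu$ as independent Bernoulli variables of mean $f(X)$. The same holds for $\Lambda_h$ and $Y$.

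Stationarity of $\mathcal A$ in $P$ says that $\omega\omega^\top$ has mean $2Q/g$, that is, $l=\E^{(n)}f(X)$ and $q=\E^{(n)}f(X)^2$. Stationarity in $Q$ gives $p=\E^{(n)}f(Y)$ and $r=\E^{(n)}f(Y)^2$. At $n=0$ the tilt disappears and we have Eq.(\ref{eq:RS}). The action itself is
\begin{equation}
\mathcal A=\log\E e^{nF(X)}+\alpha\log\E e^{nF(Y)}-\frac{\alpha g}{2}\big[n\,lp+n(n-1)\,qr\big]
=n\Phi+\frac{n^2}{2}\Psi+\mathcal O(n^3).
\end{equation}
We have $\partial_p\Phi=\frac{\alpha g}2(\E f(X)-l)$ and $\partial_r\Phi=\frac{\alpha g}2(q-\E f(X)^2)$, and similarly for $l$ and $q$. So $\Phi$ is stationary at a solution of Eq.(\ref{eq:RS}), and the $\mathcal O(n)$ displacement of the saddle-point affects only the $\mathcal O(n^3)$ term. As $\log\E Z^n$ generates the cumulants of $\log Z$, part (i) follows.

\section{Stability of replica symmetry}

Replica symmetry is tested along the replicon directions \cite{AT1978}. For $n\geq4$ these form the space, of dimension $n(n-3)/2$, of symmetric matrices $\eta$ with zero diagonal and zero row sums. For such a matrix, with $\bar\omega_\nu=\omega_\nu-f(X)$,
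\[
\omega^\top\eta\,\omega=\sum_{\lambda\ne\lambda'}\eta_{\lambda\lambda'}\bar\omega_\lambda\bar\omega_{\lambda'}.
\]
Given $X$, the $\bar\omega_\lambda$ are independent and centred, with variance $f'(X)$. Each term of this sum therefore has mean zero, and is orthogonal to $\omega_\nu\omega_{\nu'}$ unless $\{\lambda,\lambda'\}=\{\nu,\nu'\}$. Hence
\begin{equation}
\Cov\big(\omega_\nu\omega_{\nu'},\,\omega^\top\eta\,\omega\big)=2\kappa_v\,\eta_{\nu\nu'},\qquad\kappa_v=\E^{(n)}f'(X)^2 .
\end{equation}
The left-hand side is the Hessian of $\Lambda_v$ applied to $\eta$. Likewise the Hessian of $\Lambda_h$ multiplies $\eta$ by $2\kappa_h$, where $\kappa_h=\E^{(n)}f'(Y)^2$. In the variables $(z,\tilde z)$, the Hessian of $\mathcal A$ thus preserves the plane spanned by $(\eta,0)$ and $(0,\eta)$, and acts there as
\begin{equation}
2\begin{pmatrix}\kappa_v+\alpha\kappa_h&\mathrm i(\kappa_v-\alpha\kappa_h)\\ \mathrm i(\kappa_v-\alpha\kappa_h)&-\kappa_v-\alpha\kappa_h\end{pmatrix}-\frac4g I .
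\end{equation}
The first term has trace zero and determinant $-16\alpha\kappa_v\kappa_h$. The eigenvalues are therefore $-4/g\pm4\sqrt{\alpha\kappa_v\kappa_h}$, and setting $n=0$ gives part (ii).

\section{Equivalence of the replica and message-passing thresholds}

\subsection{The algorithm}

The algorithm of \cite{HT2015} is written in terms of the equivalent Ising parameters $w_{ai}=\frac14J_{ai}$, $\phi_i=\frac12v_i+\sum_aw_{ai}$ and $\psi_a=\frac12h_a+\sum_iw_{ai}$. Iteration $t$ computes
\begin{equation}
\begin{gathered}
\Gamma_{a\to i}=\psi_a+w_{ai}+\sum_{i'\ne i}w_{ai'}m_{i'\to a}(t-1),\qquad
u_{a\to i}=\frac12\log\frac{\cosh\Gamma_{a\to i}}{\cosh(\Gamma_{a\to i}-2w_{ai})},\\
m_{i\to a}(t)=\tanh\Big(\phi_i+\sum_{b\ne a}u_{b\to i}\Big).
\end{gathered}
\label{eq:HT1}
\end{equation}
Its stability measure is $S(t)=\sum_{i,a}\mathcal V_{i\to a}(t)$, where
\begin{equation}
\mathcal V_{i\to a}(t)=\frac{(1-m_{i\to a}(t)^2)^2}{4}\sum_{b\ne a}\big[\tanh\Gamma_{b\to i}-\tanh(\Gamma_{b\to i}-2w_{bi})\big]^2\sum_{i'\ne i}w_{bi'}^2\mathcal V_{i'\to b}(t-1).
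\label{eq:HT2}
\end{equation}
To start it we take two i.i.d.\ families, $\xi_{ia}$ and $\mathcal V_{i\to a}(0)$, independent of each other and of the RBM. The law of $\xi$ is arbitrary, and $\mathcal V(0)$ is positive with all moments finite. Constants are allowed. With $\epsilon\in\{0,1\}$ we set
\begin{equation}
m_{i\to a}(0)=\tanh\big(\tfrac12\xi_{ia}+\epsilon w_{ai}\big),\qquad q_0=\E f(\xi)^2,\qquad l_0=q_0+\epsilon\,\E f'(\xi).
\label{eq:init}
\end{equation}
The usual random start is $\epsilon=0$. Given a solution of Eq.(\ref{eq:RS}), the choice $\epsilon=1$ with $\xi$ distributed as $X$ gives $(l_0,q_0)=(l,q)$, and so $\rho_t=\rho$ for all $t$. If Eq.(\ref{eq:rec}) converges, then by continuity its limit solves Eq.(\ref{eq:RS}) and $\rho_t\to\rho$. It remains to prove Eq.(\ref{eq:main}).

We split each iteration into two half-steps of the same form. Let $L_s$ be the hidden layer for odd $s$ and the visible layer for even $s$. From now on $k$ is a node of $L_s$, $j$ is a node of the other layer, $J_{kj}$ is the coupling between them, and $\theta_k$ is the external field ($v_k$ or $h_k$) at $k$. Starting from $\beta^1_{i\to a}=f(\xi_{ia}+\frac\epsilon2J_{ai})$, define
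\begin{equation}
x^s_k=\theta_k+\sum_jJ_{kj}\beta^s_{j\to k},\qquad
x^s_{k\to j}=x^s_k-J_{kj}\beta^s_{j\to k},\qquad
\beta^{s+1}_{k\to j}=
\begin{cases}
\int_0^1f(x^s_{k\to j}+\lambda J_{kj})\,d\lambda, & s\text{ odd},\\[2pt]
f(x^s_{k\to j}+\frac12J_{kj}), & s\text{ even}.
\end{cases}
\label{eq:x}
\end{equation}
This is Eq.(\ref{eq:HT1}) in lattice-gas variables. Indeed, suppose that $\beta^{2t-1}_{i\to a}=\frac12(1+m_{i\to a}(t-1))$, as is true for $t=1$. Using $\log(2\cosh\frac x2)=F(x)-\frac x2$ we find, in turn,
\begin{equation}
2\Gamma_{a\to i}=x^{2t-1}_{a\to i}+J_{ai},\qquad
2u_{a\to i}=J_{ai}\big(\beta^{2t}_{a\to i}-\tfrac12\big),\qquad
2\artanh m_{i\to a}(t)=x^{2t}_{i\to a}+\tfrac12J_{ai},
\label{eq:dict}
\end{equation}
and $\tanh\frac x2=2f(x)-1$ gives $\beta^{2t+1}_{i\to a}=\frac12(1+m_{i\to a}(t))$. All that we need about the update is that $0\le\beta\le1$ and that, for either parity of $s$,
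\begin{equation}
\beta^{s+1}_{k\to j}=f(x^s_{k\to j})+\tfrac12J_{kj}f'(x^s_{k\to j})+\mathcal O(J_{kj}^2),
\label{eq:mid}
\end{equation}
with an absolute constant in the error term.

We put Eq.(\ref{eq:rec}) in the same form. Let $W_{2t-1}=Y_t$ and $W_{2t}=X_t$, and let $g_s=g|L_s|/N$. Then $W_s$ has the law of $\theta_k+d_s+\tau_s\zeta$, where $\zeta$ is an independent standard Gaussian variable and
\begin{equation}
d_1=\tfrac12\epsilon g\,\E f'(\xi),\qquad\tau_1^2=g\,\E f(\xi)^2,\qquad
d_{s+1}=\tfrac12g_s\E f'(W_s),\qquad\tau_{s+1}^2=g_s\E f(W_s)^2 .
\end{equation}

\subsection{Averaged messages}

We use three textbook facts. The first is Gaussian integration by parts, $\E[J_eA]=\frac gN\E\,\partial_eA$, where $\partial_e$ is the derivative in the coupling $J_e$ of an edge $e$. The second is the Gaussian Poincar\'e inequality \cite{BLM2013}. If $\E_j$ denotes the average over the couplings attached to node $j$, with everything else held fixed, it reads
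\begin{equation}
\E(A-\E_jA)^2\le\frac gN\sum_{e\ni j}\E(\partial_eA)^2 .
\label{eq:Poincare}
\end{equation}
Both hold for smooth $A$ with derivatives of polynomial growth, which covers every use below. The third is that the operator norm of the coupling matrix satisfies $\sup_N\E\|J\|^2<\infty$ \cite{Vershynin2018}.

Starting from $\gamma^1_{i\to a}=f(\xi_{ia})$, we define the averaged iteration
\begin{equation}
y^s_k=\theta_k+d_s+\sum_jJ_{kj}\gamma^s_{j\to k},\qquad
y^s_{k\to j}=y^s_k-J_{kj}\gamma^s_{j\to k},\qquad
\gamma^{s+1}_{k\to j}=\E_jf(y^s_{k\to j}).
\label{eq:y}
\end{equation}
The messages $\gamma^s_{j\to k}$ arriving at $k$ do not depend on the couplings attached to $k$. This has two exact consequences. Firstly, $y^s_{k\to j}$ does not depend on $J_{kj}$. Secondly, under $\E_k$,
\begin{equation}
y^s_k\sim\mathcal N(\theta_k+d_s,\,T^s_k),\qquad T^s_k=\frac gN\sum_j(\gamma^s_{j\to k})^2 .
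\label{eq:gauss}
\end{equation}

The other couplings have little influence. If $y$ is $y^s_k$ or any $y^s_{k\to j}$, and the edge $e$ is not attached to $k$, then
\begin{equation}
\E(\partial_ey)^2\le C_s/N .
\label{eq:influence}
\end{equation}
For $s=1$ the derivative is zero. For $s>1$ it is a linear combination of the couplings at $k$, with coefficients $\partial_e\gamma^s_{j'\to k}=\E_k[f'(y^{s-1}_{j'\to k})\,\partial_ey^{s-1}_{j'\to k}]$ that are independent of those couplings. Jensen's inequality and $|f'|\le1$ give
\[
\E(\partial_ey)^2\le\frac gN\sum_{j'}\E(\partial_ey^{s-1}_{j'\to k})^2 .
\]
Exactly one $j'$ is an endpoint of $e$. For that $j'$ the derivative is a message $\gamma^{s-1}$, and so lies in $[0,1]$. Every other term is at most $C_{s-1}/N$ by induction. Thus Eq.(\ref{eq:influence}) holds with $C_s=g[1+(1+\alpha)C_{s-1}]$.

Let $\chi$ be any of $f$, $f^2$, $f'$ and $f'^2$, and let $k'\neq k$ be another node of $L_s$. The only edge attached to both $k$ and $j$ is one on which $y^s_{k\to j}$ does not depend, and no edge is attached to both $k$ and $k'$. So Eq.(\ref{eq:Poincare}) and Eq.(\ref{eq:influence}) give
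\begin{equation}
\E\big[(1-\E_j)\chi(y^s_{k\to j})\big]^2=\mathcal O(N^{-1}),\qquad
\E\big[(1-\E_{k'})\chi(y^s_k)\big]^2=\mathcal O(N^{-1}).
\label{eq:small}
\end{equation}
In particular each averaging error $D_k=f(y^s_{k\to j})-\gamma^{s+1}_{k\to j}$ is small. The main point is that these errors stay small when summed against the couplings at $j$. Since $D_k$ does not depend on $J_{kj}$, integrating by parts once in $J_{kj}$ and once in $J_{k'j}$ gives
\begin{equation}
\E\Big(\sum_kJ_{kj}D_k\Big)^2=\frac gN\sum_k\E D_k^2+\frac{g^2}{N^2}\sum_{k\ne k'}\E\big[\partial_{k'j}D_k\;\partial_{kj}D_{k'}\big]=\mathcal O(N^{-1}).
\label{eq:key}
\end{equation}
Each expectation in the two sums is $\mathcal O(N^{-1})$. For the first sum this is Eq.(\ref{eq:small}). For the second it follows from $|\partial_{k'j}D_k|\le|\partial_{k'j}y^s_{k\to j}|$, Eq.(\ref{eq:influence}) and the Cauchy-Schwarz inequality. The identity in Eq.(\ref{eq:key}) is a case of the Skorokhod isometry, also known as the second-order Stein formula \cite{BellecZhang2021}.

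\subsection{Distribution of the messages}

We write $A\simeq B$ if $A-B\to0$ in probability as $N\to\infty$. The model and both iterations are symmetric under permutations within each layer, so such a statement does not depend on the nodes chosen. We will repeatedly use the following summation rule. If $A_{kj}$ has all its moments bounded in $N$, then by H\"older's inequality so does $\sum_kJ_{kj}^2A_{kj}$, and
\begin{equation}
A_{kj}\simeq0\quad\Longrightarrow\quad\frac1N\sum_kA_{kj}\simeq0\quad\text{and}\quad\sum_kJ_{kj}^2A_{kj}\simeq0 .
\label{eq:rule}
\end{equation}
Indeed $\E A_{kj}^2\to0$, and $\E|J_{kj}^2A_{kj}|\le\frac{\sqrt3g}{N}(\E A_{kj}^2)^{1/2}$. No independence is needed. In particular $\sum_k|J_{kj}|^3\simeq0$.

We prove by induction on $s$ that the true and averaged iterations agree, in the sense that
\begin{equation}
x^s_k\simeq y^s_k,\qquad\beta^s_{j\to k}\simeq\gamma^s_{j\to k},\qquad T^s_k\simeq\tau_s^2,
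\label{eq:H}
\end{equation}
and that
\begin{equation}
\sum_{k}J_{kj}^2\,\chi(x^s_{k\to j})\simeq\frac gN\sum_{k}\chi(x^s_{k\to j})\simeq g_s\,\E\chi(W_s).
\label{eq:SE}
\end{equation}
For $s=1$, Eq.(\ref{eq:H}) follows from $\beta^1_{i\to a}=f(\xi_{ia})+\frac\epsilon2J_{ai}f'(\xi_{ia})+\mathcal O(J_{ai}^2)$ and the law of large numbers. Now assume Eq.(\ref{eq:H}) at step $s$, and drop the superscript $s$.

We first deduce Eq.(\ref{eq:SE}). Removing the edge $kj$ changes $x_k$ or $y_k$ by at most $|J_{kj}|$. So Eq.(\ref{eq:H}) and Eq.(\ref{eq:small}) give
\begin{equation}
\chi(x_{k\to j})\simeq\chi(y_k)\simeq\E_j\chi(y_{k\to j}).
\label{eq:chain}
\end{equation}
The last expression is bounded and independent of the couplings at $j$. Hence $\sum_k(J_{kj}^2-\frac gN)\E_j\chi(y_{k\to j})$ has mean zero and variance $\mathcal O(N^{-1})$. By Eq.(\ref{eq:rule}), both sums in Eq.(\ref{eq:SE}) are therefore $\simeq\frac gN\sum_k\chi(y_k)$.

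The bounded variables $\Delta_k=(1-\E_k)\chi(y_k)$ are asymptotically uncorrelated. Indeed $\E_{k'}\Delta_{k'}=0$, and $\E_k$ commutes with $\E_{k'}$, so for $k\ne k'$
\[
\E[\Delta_{k'}\Delta_k]=\E\big[\Delta_{k'}\,(1-\E_k)(1-\E_{k'})\chi(y_k)\big]\to0
\]
by Eq.(\ref{eq:small}). Their average thus tends to zero. Using Eq.(\ref{eq:gauss}), then $T_k\simeq\tau_s^2$ and the law of large numbers for the $\theta_k$, we get
\[
\frac gN\sum_k\chi(y_k)\simeq\frac gN\sum_k\E_\zeta\,\chi\big(\theta_k+d_s+\sqrt{T_k}\,\zeta\big)\simeq g_s\E\chi(W_s).
\]
This proves Eq.(\ref{eq:SE}) at step $s$.

We next deduce Eq.(\ref{eq:H}) at step $s+1$. By Eq.(\ref{eq:mid}) and Eq.(\ref{eq:chain}), $\beta^{s+1}_{k\to j}\simeq f(x_{k\to j})\simeq\gamma^{s+1}_{k\to j}$. Then Eq.(\ref{eq:SE}) with $\chi=f^2$ gives $T^{s+1}_j\simeq\tau_{s+1}^2$. For the fields, Eq.(\ref{eq:mid}) gives
\[
x^{s+1}_j-y^{s+1}_j\simeq\sum_kJ_{kj}\big[f(x_{k\to j})-f(y_{k\to j})\big]+\sum_kJ_{kj}D_k+\Big[\frac12\sum_kJ_{kj}^2f'(x_{k\to j})-d_{s+1}\Big].
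\]
The second term vanishes by Eq.(\ref{eq:key}), and the third by Eq.(\ref{eq:SE}) with $\chi=f'$. In the first we expand $f$ about $x_k$ and $y_k$. With $\delta_k=f(x_k)-f(y_k)$, this leaves
\begin{equation}
x^{s+1}_j-y^{s+1}_j\simeq\sum_kJ_{kj}\delta_k-\sum_kJ_{kj}^2\big[f'(x_k)\beta_{j\to k}-f'(y_k)\gamma_{j\to k}\big].
\end{equation}
The last sum is the difference of the Onsager terms of the two iterations, and it vanishes by Eq.(\ref{eq:H}) and Eq.(\ref{eq:rule}). For the other sum, symmetry in $j$ and the Cauchy-Schwarz inequality give
\[
\E\Big|\sum_kJ_{kj}\delta_k\Big|\le\frac{\E\big[\|J\|\,\|\delta\|_2\big]}{\sqrt{|L_{s+1}|}}\le\Big(\frac{|L_s|}{|L_{s+1}|}\,\E\|J\|^2\;\E\delta_k^2\Big)^{1/2}\to0,
\]
because $|\delta_k|\le1$ and $\delta_k\simeq0$. The induction is complete.

\subsection{Growth of the stability measure}

Put $R_{b\to i}(t)=\sum_{i'\ne i}J_{bi'}^2\mathcal V_{i'\to b}(t)$. By Eq.(\ref{eq:dict}), and since $1-\tanh^2\frac x2=4f'(x)$, Eq.(\ref{eq:HT2}) reads
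\begin{equation}
\mathcal V_{i\to a}(t)=f'\big(x^{2t}_{i\to a}+\tfrac12J_{ai}\big)^2\sum_{b\ne a}\big[f(x^{2t-1}_{b\to i}+J_{bi})-f(x^{2t-1}_{b\to i})\big]^2R_{b\to i}(t-1).
\label{eq:V}
\end{equation}
In particular $\mathcal V_{i\to a}(t)\le\sum_bJ_{bi}^2R_{b\to i}(t-1)$. By induction on $t$, all moments of $\mathcal V(t)$ and $R(t)$ are bounded in $N$. We may therefore use Eq.(\ref{eq:rule}), and restore the single term omitted from each sum. We claim that
\begin{equation}
\frac{S(t)}{MN}\simeq\Pi_t,\qquad R_{b\to i}(t)\simeq g\,\Pi_t,\qquad\text{where}\quad\Pi_t=\rho_1\cdots\rho_t\;\E\mathcal V(0).
\label{eq:S}
\end{equation}
For $t=0$ this is the law of large numbers. Assume it for $t-1$. The squared bracket in Eq.(\ref{eq:V}) equals $J_{bi}^2[f'(x^{2t-1}_{b\to i})^2+\mathcal O(|J_{bi}|)]$. Applying Eq.(\ref{eq:SE}) with $\chi=f'^2$ and $s=2t-1$, we obtain
\[
\mathcal V_{i\to a}(t)\simeq f'(x^{2t}_{i\to a})^2\;\alpha g\,\E f'(Y_t)^2\;g\,\Pi_{t-1}.
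\]
Applying it again with $s=2t$ gives $\sum_iJ_{ai}^2\mathcal V_{i\to a}(t)\simeq\frac gN\sum_i\mathcal V_{i\to a}(t)\simeq g\Pi_t$. This is the claim for $R$, and averaging over $a$ gives the claim for $S$.

Since $\Pi_{t-1}>0$, Eq.(\ref{eq:S}) implies Eq.(\ref{eq:main}), and the theorem is proved. It also shows that, when $\rho_t\to\rho$, the thermodynamic limit of $S(t)/MN$ decays exponentially in $t$ if $\rho<1$ and grows exponentially if $\rho>1$.

\section{Discussion and Conclusions}

The two thresholds agree because $f'$ has two meanings. It is the variance of a Bernoulli unit in a given field, and so its square appears in the replicon eigenvalue. It is also the response of that unit to a change of field, and so its square multiplies the variance messages. In both calculations each layer contributes one factor $g_s\E f'(W_s)^2$.

On the replica side only a $2\times2$ matrix had to be diagonalized. On the algorithmic side, the conditioning, diagram counting or trace estimates of earlier methods are replaced by the averaged iteration in Eq.(\ref{eq:y}) and the two estimates in Eq.(\ref{eq:influence}) and Eq.(\ref{eq:key}). The Onsager term never has to be evaluated. We have not revisited the finite-size correction, the large-$g$ expansions or the variants of the model in \cite{Hoyle2022}, on which the theorem does not depend.

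The theorem keeps two qualifications that are present in the calculation of \cite{Hoyle2022}. The appendices, which are not part of the proof, show that neither can be removed. Firstly, the long-time growth rate is identified with $\rho$ only when the distribution of the messages settles. In Appendix \ref{app:A} it oscillates, and $S(t)$ decays although every saddle-point is unstable. Secondly, Eq.(\ref{eq:PhiPsi}) is derived within the replica-symmetric ansatz. In Appendix \ref{app:B} a saddle-point has $\rho<1$ and yet does not give the true value of $\E\log Z$. Finding that value in general is a separate problem, recently solved for $\pm1$ units with deterministic fields by Boursier and Mourrat \cite{BoursierMourrat2026}.

\appendix

\section{An example with oscillating messages}\label{app:A}

Take $\sigma_v=\sigma_h=\mu_v=0$, $\alpha=160g^{-3/2}$ and $\mu_h=-g/8+\frac52\sqrt g$, with $g$ large. All error terms below refer to $g\to\infty$ and are uniform in $0\le r\le p\le1$. The variable $X(p,r)$ has mean $\mathcal O(g^{-1/2})$ and variance $160r/\sqrt g$. Since $f'(x)=\frac14-\frac{x^2}{16}+\mathcal O(x^4)$,
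\[
q=\E f(X)^2=\tfrac14+\mathcal O(g^{-1/2}),\qquad l-q=\E f'(X)=\tfrac14-10r/\sqrt g+\mathcal O(g^{-1}),\qquad \E f'(X)^2=\tfrac1{16}+o(1).
\]
Thus $Y(l,q)$ has mean $5\sqrt g(\frac12-r)+\mathcal O(1)$ and standard deviation $\frac12\sqrt g+\mathcal O(1)$. Let $\varphi$ be the standard Gaussian density. Using $\int f'^2\,dx=\frac16$, we find
\[
r_{t+1}=\mathbb P\big(\zeta<5-10r_t\big)+o(1),\qquad\rho_{t+1}=\tfrac{10}3\varphi(5-10r_t)+o(1).
\]
Every saddle-point therefore has $r=\frac12+o(1)$ and $\rho=\frac{10}3\varphi(0)+o(1)>1.3$.

Now take any start with $\epsilon=0$. Then $Y_1$ has mean $\mu_h$ and variance at most $g$, so $r_1=o(1)$. From then on $r_t$ alternates between $[0,\frac14]$ and $[\frac34,1]$. Hence $\rho_t\le\frac{10}3\varphi(\frac52)+o(1)<0.1$ for all $t\ge2$.

\section{A stable saddle-point that does not give the free energy}\label{app:B}

Take $\alpha=1$, $\sigma_v=\sigma_h=0$ and $\mu_v=\mu_h=-\mu$, where $\mu=1+\log g$ and $g$ is large. A fixed point of the map $(l,q)\mapsto(\E f(Y),\E f(Y)^2)$ gives a saddle-point with $(p,r)=(l,q)$. On the triangle $0\le q\le l\le1/g$ we have
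\[
\E e^Y=e^{-\mu+gl/2}\le g^{-1},\qquad\E e^{2Y}=e^{-2\mu+g(l+q)}\le g^{-2}.
\]
Each of $f(x)$, $f'(x)$ and $F(x)$ is at most $e^x$. So the map preserves the triangle, and Brouwer's theorem gives a saddle-point with $\rho\le g^{-2}$ and $\Phi\le2/g$. On the other hand, consider the configuration with every $m_a=1$, and with $n_i=1$ exactly when $\sum_aJ_{ai}>0$. It shows that
\[
N^{-1}\E\log Z\ge\sqrt{g/2\pi}-2\mu>1>\Phi .
\]

The map also preserves the triangle $\frac1{16}\le q\le l\le1$. There $Y$ has mean at least $-\mu$ and variance at least $g/16$, so $\mathbb P(Y>0)\ge\frac14$ and $\E f(Y)^2\ge\frac1{16}$. Thus Eq.(\ref{eq:RS}) has a second solution, and the uniqueness suggested by the numerical work in \cite{Hoyle2022} does not hold for all parameters. This is consistent with the first-order transition found by Russo in the lattice-gas Sherrington-Kirkpatrick model \cite{Russo1998}.

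\end{document}
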